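# Minimum-Time Quantum Transport of Many Modes with Bounded Trap Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frictionless transport of $N$ harmonic modes by one trap moving with bounded velocity. The frequencies are known and bounded below, but otherwise arbitrary. In units where the velocity and frequency bounds equal one, transport over a distance $\gamma\ge1$ takes the time $\gamma$ plus a delay. We determine the worst-case delay up to absolute constants for all $N$ and $\gamma\ge 1$. When $\gamma/N\to\infty$ and $N/\log\gamma\to\infty$, it is asymptotic to $4N^2/\gamma+(2/\pi)\log(N/\log\gamma)$. When $N\to\infty$ and $N/\log\gamma\to0$, it tends to $2\pi$, one period of the slowest allowed mode.

## I. Introduction

Moving trapped atoms and ions without leaving them vibrationally excited is a basic operation of quantum technology [1], [2]. Often a single trap trajectory has to serve many frequencies. This happens for the normal modes of a mixed-species ion chain [3], for several species in one trap, and for protocols made robust by cancelling the excitation at several nearby frequencies [4].

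For one frequency and bounded trap velocity, Stefanatos and Li [1] found the minimum time exactly. Their solution shows that the *delay*, the time needed beyond distance divided by maximum speed, stays bounded as the distance grows. The classical counterpart is the pendulum with a moving suspension point [5]. Single-mode problems with bounded acceleration or force are solved in [6], [7].

For several oscillators there are optimality conditions and numerical solutions [8], [9], leading-order asymptotics for a fixed spectrum [10], and an analysis of a particular control law for long chains [11]. Input shaping [12] cancels each mode at the price of half its period. This gives a delay proportional to the number of modes, and it is the best estimate we have found in the literature that holds for arbitrary spectra and distances.

Here we ask how much delay $N$ modes can really force. For large $N$ and normalized distance $\gamma\ge1$, the answer has four stages. The worst-case delay is of order $N$ while $\gamma=O(N)$. It then falls like $4N^2/\gamma$, until it stalls at $(2/\pi)\log N$. No polynomial increase of the distance lowers this plateau, and a bounded delay requires a distance exponential in $N$. When $\log\gamma/N\to\infty$, the worst-case delay tends to one period.

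The upper bounds start from Zhang's extrapolation inequality for exponential sums [13]. As in that work, we combine it with a band-limited window. We also use the device of raising an exponential sum to a power, familiar from the theory of power sums [14], and Hörmander's one-sided form of Bohr's inequality [15]. The constant $4$ requires a new estimate, Lemma 3. The lower bound uses random frequencies, following an idea of Erdős and Rényi [16], in an argument related to Bode's gain–phase relation and Carleman's quenching function.

The next section formulates the problem, and Section III contains the results and proofs.

## II. Optimal Control Formulation of the Many-Mode Transport Problem

Consider $N$ independent modes with the Hamiltonian
$$
\sum_{k=1}^N\left[\frac{p_k^2}{2m_k}+\frac{m_k\omega_k^2}{2}\bigl(x_k-X(t)\bigr)^2\right],\qquad \omega_k\ge\omega_0 .
$$
The trap center moves from $X(0)=0$ to $X(T)=d$ with $|\dot X|\le V$. The transport is *frictionless* if it preserves the level populations of every initial state.

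We measure time in units of $1/\omega_0$ and length in units of $V/\omega_0$. Then $\omega_k\ge1$, the control $u=\dot X$ satisfies $|u|\le1$, and the distance is $\gamma=\omega_0d/V$. We extend $u$ by zero outside $[0,T]$ and write $\hat u(z)=\int u(t)e^{izt}dt$. The following criterion is well known [1], [4].

**Proposition 1.** *The transport is frictionless if and only if $\hat u(\omega_k)=0$ for all $k$.*

*Proof.* Let $\ddot a_k+\omega_k^2(a_k-X)=0$ with zero initial data, and put $z_k=\dot a_k-i\omega_k(a_k-X)$. Then $\dot z_k=-i\omega_kz_k+i\omega_ku$, so $|z_k(T)|=\omega_k|\hat u(\omega_k)|$. By the proof of [1, Proposition 1], each eigenstate is displaced by $a_k$ and boosted to the velocity $\dot a_k$, up to a phase. Its final excess energy is proportional to $|z_k(T)|^2$, and it is again an eigenstate when $z_k(T)=0$. ∎

**Problem 1.** *Given a set $\Omega\subset[1,\infty)$ of $N$ frequencies and $\gamma>0$, find the least time $T=T_\Omega(\gamma)$ for which a measurable $u:[0,T]\to[-1,1]$ satisfies $\hat u(0)=\gamma$ and $\hat u=0$ on $\Omega$.*

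Convolving the indicator of $[0,\gamma]$ with the measures $(\delta_0+\delta_{\pi/\omega_k})/2$ gives an admissible control [12]. The minimum is attained, by weak-* compactness. Thus the *worst-case delay*
$$
\Delta_N(\gamma)=\sup_{|\Omega|=N}T_\Omega(\gamma)-\gamma
$$
is at most $\pi N$.

The time $T=\gamma+\Delta_N(\gamma)$ also suffices for any list of $N$ frequencies *with repetitions*, where a repeated frequency means a multiple zero of $\hat u$. To see this, perturb the list, take a weak-* limit of the controls, and apply Hurwitz's theorem.

We shall also use the identity
$$
\hat u(\omega)=\frac{e^{i\omega T}-1}{i\omega}-\int_0^T(1-u)e^{i\omega t}dt,\tag{1}
$$
in which $1-u$ is nonnegative and has integral $T-\gamma$.

## III. Worst-Case Minimum Time and Examples

An *exponential sum* is a finite linear combination of functions $e^{i\lambda t}$ with real $\lambda$. We write $\|f\|_I=\sup_I|f|$. The letter $C$ denotes constants that are absolute or depend only on a parameter $\varepsilon$, once that has been fixed. We need two known results.

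**Theorem 1 (Turán; see [17, Lemma 12.1]).** *An exponential sum with $n$ terms satisfies $|f(0)|\le(2e(a+\ell)/\ell)^n\|f\|_{[a,a+\ell]}$ for all $a,\ell>0$.*

**Theorem 2 (Hörmander [15]).** *Let $v$ be a bounded real $C^1$ function on $\mathbb R$ whose distributional Fourier transform vanishes on $(-1,1)$. If $-M\le v'\le1$ with $M>0$, then $|v|\le\pi M/(M+1)<\pi$.*

We first pass to the dual problem. Let $\mathcal P_\Omega$ be the space of real exponential sums with frequencies in $\pm\Omega$. For $P\in\mathcal P_\Omega$ put
$$
E(t',t)=\int_{t'}^t(P'-1)_+,\qquad J(P)=P(T)-P(0)-2E(0,T).
$$

**Proposition 2 (Duality).** *$T_\Omega(\gamma)\le T$ if and only if $J(P)\le T-\gamma$ for every $P\in\mathcal P_\Omega$.*

*Proof.* Differentiation maps $\mathcal P_\Omega$ onto itself. By the Hahn–Banach theorem, the largest distance attainable in time $T$ is therefore
$$
\inf_P\int_0^T|1-P'|=T-\sup_PJ(P).
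$$
Smaller distances are obtained by scaling the control. ∎

Since $J(0)=0$, only those $P$ with $J(P)\ge0$ matter. We shall often use
$$
P(t)-P(t')\le t-t'+E(t',t),\qquad t'\le t.\tag{2}
$$
The reversal $P(t)\mapsto-P(T-t)$ preserves $\mathcal P_\Omega$ and $J$. Hence $\sup J\le2\theta$ follows if
$$
-P(0)\le\theta+E(0,T/2)\quad\text{whenever }J(P)\ge0.\tag{3}
$$

The case $B=1$ of the next lemma follows from the estimates of Zhang [13]. We include a short version of the argument.

**Lemma 1 (Extrapolation).** *Let $f$ be an exponential sum with at most $n$ terms, and let $t$ be at distance $\rho|I|$ from an interval $I$. For every integer $B\ge1$,*
$$
|f(t)|\le(2n_B)^{1/(2B)}\,e^{6n_B\sqrt\rho/B}\,\|f\|_I,\qquad n_B=\binom{n+B-1}{B}.
$$

*Proof.* The sum $f^B$ has at most $n_B$ terms, so it suffices to treat $B=1$. We may take $I=[-1,0]$, $t=\rho$ and $\|f\|_I=1$. Use the inner product
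$$
\langle g,h\rangle=8n\int_{-\infty}^0g\bar h\,e^{8nt}dt .
$$
Theorem 1 gives $|f(t)|\le(2e|t|)^n\le e^{2n|t|}$ for $t\le-1$. Hence $\langle f,f\rangle\le2$.

Apply the Gram–Schmidt process to the exponentials $e^{i\lambda_jt}$ to obtain $e_1,\dots,e_n$. Then $e_j'-i\lambda_je_j$ lies in the span of $e_1,\dots,e_{j-1}$, and
$$
\langle e_j',e_k\rangle+\langle e_j,e_k'\rangle=8n\bigl(e_j(0)\overline{e_k(0)}-\delta_{jk}\bigr).
$$
Thus $|e_j(0)|=1$, and $|\langle e_j',e_k\rangle|=8n$ for $k<j$. For $t\ge0$ it follows that $|e_j(t)|\le1+8n\sum_{k<j}\int_0^t|e_k|$. By induction,
$$
|e_j(t)|\le\sum_l\binom{j-1}{l}\frac{(8nt)^l}{l!}\le e^{2n\sqrt{8t}}.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

From now on $T\ge2$ and
$$
\Lambda=\log(e+N/\log T).
$$
We claim that for $P\in\mathcal P_\Omega$ and $|I|\ge T/2$,
$$
|P(t)|\le Ke^{\alpha\sqrt{\operatorname{dist}(t,I)}}\|P\|_I,\qquad K^2\le C\Lambda e^{\Lambda},\quad\alpha\le17\max(1,N/\sqrt T).\tag{4}
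$$
Here $K\ge1$ and $\alpha$ depend only on $N$ and $T$, and $\alpha\to0$ when $N/\log T\to0$.

Indeed, take $n=2N$ and the largest $B$ with $n_B\le2\max(N,\sqrt T)$. Put $q=n/(B+1)$. Since $n_B\le(e(1+n/B))^B$, Lemma 1 gives
$$
K^2\le2e(1+2q),\qquad \alpha=17\max(1,N/\sqrt T)/B .
$$
From $n_{B+1}>\sqrt T$ we obtain $q/(1+\log(1+q))\le4N/\log T$. This implies $q\le C\Lambda e^\Lambda$. It also shows that $B\to\infty$ when $N/\log T\to0$, which proves the claim.

Next we construct a band-limited window. Let
$$
\phi(t)=\prod_{k\ge1}\left(\frac{\sin(t/(4k^2))}{t/(4k^2)}\right)^2 .
$$
This is the characteristic function of a symmetric distribution on $[-\pi^2/12,\pi^2/12]\subset(-1,1)$, so $\phi(t)\ge1-t^2/2$. The factors with $8k^2\le|t|$ are at most $1/4$, and the first factor is bounded away from $1$ for $|t|\ge1$. Hence $\phi(t)\le e^{-c_0\sqrt{|t|}}$ for $|t|\ge1$, with an absolute $c_0>0$.

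For an integer $L\ge1$, the integral of $\phi(t/L)^L$ is at least $1$. Normalizing gives an even probability density $\phi_L$ with spectrum in $(-1,1)$ and
$$
\phi_L(t)\le e^{-c_0\sqrt{L|t|}},\qquad|t|\ge L.\tag{5}
$$
We fix $L=\lceil A(\Lambda+N^2/T)\rceil$. By (4), the absolute constant $A$ can be chosen so large that
$$
Ke^{2\alpha\sqrt r}\le e^{c_0\sqrt{Lr}/2}\quad(r\ge L),\qquad\int_{|y|\ge L}e^{-c_0\sqrt{L|y|}/2}dy\le\frac14.\tag{6}
$$

**Lemma 2 (A priori bound).** *If $T\ge16L$, $P\in\mathcal P_\Omega$ and $J(P)\ge0$, then $J(P)+E(0,T)\le3L$ and $\|P\|_{[0,T]}\le13L$.*

*Proof.* Let $I=[4L,T-4L]$ and $M=\|P\|_I$. For $t\in[L,T-L]$ and $|y|\ge L$ we have $\operatorname{dist}(t+y,I)\le4|y|$. Also $\int P(t+y)\phi_L(y)dy=0$, because the spectra are disjoint. By (4)–(6),
$$
\Bigl|\int_{-L}^LP(t+y)\phi_L(y)dy\Bigr|\le\frac M4,\qquad\int_{-L}^L\phi_L\ge\frac34 .
$$
So a symmetric weighted average of $P$ over $[t-L,t+L]$ has modulus at most $M/3$. Averaging (2) with these weights gives
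$$
\begin{aligned}
P(t)&\le M/3+L+E(t-2L,t),&&2L\le t\le T,\\
-P(t)&\le M/3+L+E(t,t+2L),&&0\le t\le T-2L .
\end{aligned}\tag{7}
$$
Taking $t\in I$ yields $2M/3\le L+E(2L,T-2L)$. Taking $t=T$ and $t=0$ then yields $P(T)-P(0)\le3L+E(0,T)$, which is the first claim.

In particular $E(0,T)\le3L$ and $M\le6L$. By (7) and $J(P)\ge0$, we have $-6L\le P(0)\le P(T)\le6L$. On the two remaining intervals of length $4L$, (2) gives $|P|\le13L$. ∎

The next lemma exploits the gap between positive and negative frequencies. Although $P$ has $2N$ terms, at most $N$ of them can cluster at any one point. Put
$$
Q(s)=\prod_k(s^2+\omega_k^2),\qquad\Gamma=\{i\xi:\xi\in\mathbb R,\ |\xi|\ge1\}.
$$
For $f\in\mathcal P_\Omega$ and $\operatorname{Re}s>0$ let
$$
F(s)=\int_{-\infty}^0f(t)e^{st}dt.\tag{8}
$$
This extends to a rational function that vanishes at infinity and has all its poles in $\Gamma$.

**Lemma 3 (Main estimate).** *Fix $0<\varepsilon<1/10$ and put $\eta=\varepsilon^2$. If $N$ and $T/N$ are sufficiently large in terms of $\varepsilon$, then for $\operatorname{Re}s>0$ and $\operatorname{dist}(s,\Gamma)\ge\eta$,*
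$$
|F(s)|\le C\|f\|_{[0,T]}\sqrt{\frac{T}{N\operatorname{Re}s}}\;\exp\left[(1+9\varepsilon)\frac NT\operatorname{Re}\frac{Q'(s)}{Q(s)}+C\frac{N^3}{T^2}\right].
$$

*Proof.* Let $m=\lceil(1+8\varepsilon)N\rceil$ and $x=m/(T-4N)$. Then $x$ is small and $N/T\le x\le(1+9\varepsilon)N/T$. Denote the zeros of $Q$ by $\zeta_j$. For $z=x+iy$ consider
$$
R_z(\zeta)=\frac1{s-\zeta}\left(1-\frac{Q(\zeta)Q(s+z)}{Q(s)Q(\zeta+z)}\right).
$$
Its only poles are simple ones at the points $\zeta_j-z$, and the residues $c_j(z)$ are polynomials in $z$ of degree $4N-1$. Thus $R_z$ is the Laplace transform of $k_z(t)=\sum_jc_j(z)e^{(\zeta_j-z)t}$.

Since $R_z(\zeta_j)=1/(s-\zeta_j)$ and $f$ is a combination of the functions $e^{-\zeta_jt}$, we have $F(s)=\int_0^\infty fk_z\,dt$ for every $y$. We average this identity with the weight
$$
\Psi(z)=e^{Tz}z^{-m}(1+z)^{-4N}.
$$
The function $\Psi(z)\int_T^\infty fk_z\,dt$ is rational in $z$, has no poles in $\operatorname{Re}z>0$, and is $O(|z|^{-2})$. Its integral over $\operatorname{Re}z=x$ therefore vanishes, and
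$$
F(s)=\frac1{2\pi Z}\int_{\mathbb R}\Psi(z)\int_0^Tfk_z\,dt\,dy,\qquad Z=\frac1{2\pi}\int_{\mathbb R}\Psi(z)\,dy.\tag{9}
$$

By Laplace inversion, $Z=\mathbb E(T-\Theta)_+^{m-1}/(m-1)!$, where $\Theta$ has the gamma distribution with shape $4N$ and scale $1$. Jensen's inequality gives $Z\ge(T-4N)^{m-1}/(m-1)!$. Together with Stirling's bound, this yields
$$
\frac{|\Psi(z)|}{Z}\le\frac{e\sqrt m}{x}\,e^{2Nx^2}\,Y^{-m}(1+y^2/4)^{-2N},\qquad Y=\frac{|z|}x.\tag{10}
$$
The Cauchy–Schwarz inequality and Plancherel's theorem on the line $\operatorname{Re}\zeta=-\varepsilon x$ give
$$
\int_0^\infty|k_z|\le\frac{1+H}{2\sqrt{\varepsilon x\operatorname{Re}s}},\qquad H=\left|\frac{Q(s+z)}{Q(s)}\right|\sup_{\operatorname{Re}\zeta=-\varepsilon x}\left|\frac{Q(\zeta)}{Q(\zeta+z)}\right|.\tag{11}
$$

We now estimate $H$. Each linear factor of $Q(\zeta)/Q(\zeta+z)$ has the form $1-z/w$, where $w=\zeta+z-\zeta_j$ has real part $(1-\varepsilon)x$. The point $1/w$ lies on the circle whose center and radius both equal $1/(2(1-\varepsilon)x)$. Hence
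$$
|1-z/w|\le\frac{|(1-2\varepsilon)x-iy|+|z|}{2(1-\varepsilon)x}\le\left(1+\frac{y^2}{(1-2\varepsilon)^2x^2}\right)^{1/2}\le Y^{1+6\varepsilon}.
$$
The two values of $w$ belonging to $\pm i\omega_k$ are at least $2$ apart, so one of them has $|w|\ge1$. For that one, $|w-z|\le|w|+|y|$ gives the alternative bound $|1-z/w|\le1+|y|$.

Moreover, $|Q(s+z)|\le|Q(s+x)|(1+|y|/\eta)^{2N}$. Applying $\log|1+a|\le\operatorname{Re}a+|a|^2/2$ to the factors of $Q(s+x)/Q(s)$, and noting that $\operatorname{Re}(Q'/Q)(s)\ge0$, we obtain
$$
1+H\le2\,Y^{(1+6\varepsilon)N}(1+|y|/\eta)^{3N}\exp\left[x\operatorname{Re}\frac{Q'(s)}{Q(s)}+\frac{Nx^2}{\eta^2}\right].\tag{12}
$$

Finally, for small $x$,
$$
(1+|y|/\eta)^3(1+y^2/4)^{-2}\le e^{C\min(|y|,1)}\le e^{C'x^2}Y^\varepsilon .
$$
For the second inequality, use $\log Y\ge y^2/(4x^2)$ when $|y|\le x$, use $Y\ge\sqrt2$ when $x\le|y|\le\sqrt x$, and use $Y\ge x^{-1/2}$ otherwise.

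After (10)–(12) are inserted in (9), the remaining integral is at most $\int Y^{-\varepsilon N}dy\le Cx/\sqrt N$. This cancels the factor $\sqrt m/x$ in (10) and proves the lemma. ∎

The lower bounds use a general form of Kapteyn's classical inequality for Bessel functions.

**Lemma 4 (A multiple zero).** *Let $g$ be entire, of exponential type at most $\sigma$, and bounded by $1$ on $\mathbb R$. Suppose that $g$ has a zero of order at least $n$ at a real point $a$, and put $r=n/\sigma$. For real $\xi$ with $0<|\xi|\le1$,*
$$
|g(a+r\xi)|\le e^{-nW(\xi)},\qquad W(\xi)=\log\frac{1+\sqrt{1-\xi^2}}{|\xi|}-\sqrt{1-\xi^2}.
$$

*Proof.* Take $a=0$. The Phragmén–Lindelöf principle gives $|g(z)|\le e^{\sigma|\operatorname{Im}z|}$. In the plane slit along the real rays $|z|\ge r$ we have $\operatorname{Re}\sqrt{r^2-z^2}\ge|\operatorname{Im}z|$. So $g(z)e^{-\sigma\sqrt{r^2-z^2}}$ is bounded by $1$ there. Substitute $z=2r\zeta/(1+\zeta^2)$ with $|\zeta|<1$. By the Schwarz lemma, the bound improves to $|\zeta|^n$. ∎

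Note that $W\ge0$, $\int_{-1}^1W=\pi/2$ and $W(1/2)>0.45$.

**Theorem 3 (Worst-case delay).**

*(i) There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $\gamma\ge1$,*
$$
c\,\Phi\le\Delta_N(\gamma)\le C\,\Phi,\qquad\Phi=\frac{N^2}{N+\gamma}+\log\left(e+\frac N{\log(1+\gamma)}\right).
$$

*(ii) If $\gamma/N\to\infty$ and $N/\log\gamma\to\infty$, then*
$$
\Delta_N(\gamma)=(1+o(1))\left(\frac{4N^2}\gamma+\frac2\pi\log\frac N{\log\gamma}\right).
$$

*(iii) If $N/\log\gamma\to0$, then $\limsup\Delta_N(\gamma)\le2\pi$. If also $N\to\infty$, then $\Delta_N(\gamma)\to2\pi$.*

*Proof.* Limits are taken along arbitrary sequences of parameters, spectra and functions. We may therefore pass to subsequences freely.

*Upper bound in (i).* Put $T=\gamma+16(2A+1)\Phi$. Then $T\ge\gamma+1$ and $T\ge(N+\gamma)/2$, so $L\le(2A+1)\Phi$. Lemma 2 applies and gives $\sup J\le3L\le T-\gamma$. Proposition 2 now gives the bound.

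*Upper bound in (ii).* Let $T/N\to\infty$ and $N/\log T\to\infty$, and put
$$
b=\frac{2N^2}T+\frac\Lambda\pi .
$$
Then $b\to\infty$, $b=o(N)$, and $L$ is comparable to $b$. If $T\sim\gamma$, the expression in (ii) is asymptotic to $2b$. By Proposition 2, it suffices to prove (3) with $\theta=(1+o(1))b$.

Let $J(P)\ge0$ and $f=P/b$. Lemma 2 gives $\|f\|_{[0,T]}\le C$. Define $F$ by (8), fix a small $\varepsilon>0$, and put $\eta=\varepsilon^2$ and $\beta=1-\eta$. We will show that local averages of $f$ tend to zero just after the time $b$.

We first study $F$ on the imaginary axis. The density $\psi(y)=\eta\,\phi_{\lceil L/\eta\rceil}(\eta y)$ has spectrum in $(-\eta,\eta)$. It is at most $e^{-c_0\sqrt{L|y|}}$ for $|y|\ge2L/\eta^2$. Choose a constant $\kappa\ge3$ with $\kappa b\ge2L/\eta^2$, and let $\chi(t)=\int_{t-2\kappa b}^\infty\psi$. Integration by parts, applied to each exponential in $f$, shows that
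$$
F(i\xi)=-\int_{\mathbb R}f(t)e^{i\xi t}\bigl(\chi(t)-\mathbf 1_{t<0}\bigr)dt,\qquad|\xi|\le\beta .
$$
Outside $[0,3\kappa b]$ we have $|t-2\kappa b|\ge\max(|t|/3,\kappa b)$. By (4), (6) and the decay of $\psi$, that part of the integral is $o(1)$.

Let $v$ be a weak-* limit of $f(b\tau)\chi(b\tau)\mathbf 1_{[0,3\kappa]}(\tau)$. Then
$$
|F(i\xi)|\le Cb\quad(|\xi|\le\beta),\qquad b^{-1}F(i\xi/b)\to-\hat v(\xi)\quad(\xi\in\mathbb R).\tag{13}
$$
On $[0,3]$ we have $\chi(b\tau)\to1$ uniformly, so there $v$ is the weak-* limit of $f(b\tau)$.

Next, for $\operatorname{Re}s>0$ and $\operatorname{dist}(s,\Gamma)\ge\eta$, we have uniformly
$$
\log|F(s)|\le\frac\Lambda2+o(b)+(1+9\varepsilon)\frac NT\operatorname{Re}\frac{Q'(s)}{Q(s)}+\frac C{\operatorname{Re}s}.\tag{14}
$$
If $T\le N^2$, this follows from Lemma 3, since $\log(T/N)\le\log N=\Lambda+o(b)$ and $N^3/T^2=o(b)$. If $T>N^2$, it follows from (4), which gives $|F(s)|\le CK\int_0^\infty e^{17\sqrt t-t\operatorname{Re}s}dt$.

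We combine (13) and (14) by the maximum principle. Remove from the right half-plane the two half-strips $\{\operatorname{Re}s\le\eta,\ |\operatorname{Im}s|\ge\beta\}$. Let $\varpi(s)$ be the harmonic measure of $\{i\xi:|\xi|\ge1-\varepsilon\}$ in the full right half-plane. It is at least $1-\varepsilon$ on the half-strips. We claim that in the remaining domain, eventually,
$$
\log\frac{|F(s)|}{Cb}\le\frac{\Lambda/2+\varepsilon b}{1-\varepsilon}\,\varpi(s)+(1+9\varepsilon)\frac NT\operatorname{Re}\frac{Q'(s)}{Q(s)}+C\sum_\pm\operatorname{Re}\frac1{s\pm i\beta}.
$$
The terms on the right are nonnegative and harmonic. The inequality holds on the imaginary segment by (13). It holds on the vertical sides of the half-strips by (14). It holds on their horizontal sides as well, because there one term of the last sum equals $1/\operatorname{Re}s$. Since $F$ is analytic on the closed domain and vanishes at infinity, the claim follows.

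For $|s|\le\varepsilon$ and $\operatorname{Re}s\ge0$,
$$
\varpi(s)\le\frac{2\operatorname{Re}s}{\pi(1-2\varepsilon)},\qquad\operatorname{Re}\frac{Q'(s)}{Q(s)}\le\frac{2N\operatorname{Re}s}{(1-\varepsilon)^2},
$$
and the last sum is $O(\operatorname{Re}s)$. On this half-disc, therefore,
$$
|F(s)|\le Cb\,e^{\tau_0b\operatorname{Re}s},\qquad\tau_0=1+O(\varepsilon),
$$
where the constant in $O(\varepsilon)$ is absolute. We take $\varepsilon$ so small that $\tau_0\le2$.

For $\tau\ge\tau_0$, integrate $b^{-1}F(s/b)e^{-\tau s}(1+s)^{-2}$ around the half-disc $|s|\le\varepsilon b$, $\operatorname{Re}s\ge0$. The arc contributes $O(1/b)$. By (13) and dominated convergence,
$$
\int_{\mathbb R}\hat v(\xi)e^{-i\tau\xi}(1+i\xi)^{-2}d\xi=0,\qquad\tau\ge\tau_0 .
$$
Applying $(1-d/d\tau)^2$ in the sense of distributions shows that $v=0$ on $(\tau_0,\infty)$.

Thus the average of $P$ over $[\tau_0b,(\tau_0+\varepsilon)b]$ is $o(b)$. Averaging (2) over this interval, with $t'=0$, gives (3) with $\theta=(\tau_0+\varepsilon+o(1))b$. Now let $\varepsilon\to0$.

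*Lower bound in (ii).* Put $\Delta=\Delta_N(\gamma)$ and $T=\gamma+\Delta$. By the upper bound, $T\sim\gamma$ and $\Delta=O(b)$. Fix $0<\varepsilon<1/2$ and let
$$
m=\lceil\varepsilon N\rceil,\qquad n=N-m,\qquad r=\frac n{T/2+1}\to0 .
$$
We place $n$ frequencies at $1$. The other $m$ will be drawn independently from $\mathcal B=[1+r,N]$, with probability density $\mu$ proportional to $\omega^{-2}$. Note that $\mu(\omega)\ge\omega^{-2}$ on $\mathcal B$.

Define a bounded even function by
$$
h(\omega)=\begin{cases}n\min\{W((|\omega|-1)/r),\,N\},&\bigl||\omega|-1\bigr|<r,\\ \Lambda/2,&|\omega|\in\mathcal B,\\0,&\text{otherwise.}\end{cases}
$$
Let $g$ be the bounded outer function in the upper half-plane with $|g|=e^h$ on $\mathbb R$. For $y=j/b$ with $j$ fixed, we eventually have
$$
\log|g(iy)|=\frac1\pi\int\frac{y\,h(\omega)}{\omega^2+y^2}d\omega=(1+o(1))\,y\left(\frac\Lambda\pi+nr\right)\ge(1-2\varepsilon)j.\tag{15}
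$$
For any control on $[0,T]$, Poisson's formula for $\hat u(z)g(z)z/(z+iy)$ reads
$$
\frac12\hat u(iy)g(iy)=\int_{\mathbb R}\hat u\,a_y\,d\omega,\qquad a_y(\omega)=g(\omega)\,\frac\omega{\omega+iy}\,\frac y{\pi(\omega^2+y^2)}.\tag{16}
$$

We now choose the random frequencies. Consider on $\mathcal B$ the functions
$$
\frac{a_y(\pm\omega)}{\mu(\omega)}\,\omega^{-l}e^{\pm i\omega t},\qquad l\in\{0,1\},\quad0\le t\le T,\quad y=j/b,\quad j=1,\dots,\lfloor b\rfloor.\tag{17}
$$
Each is bounded by $ye^{\Lambda/2}$, and its $t$-derivative is bounded by $Nye^{\Lambda/2}$. Restricting $t$ to a grid of spacing $N^{-2}$ leaves $O(T^4)$ functions. Hoeffding's inequality and a union bound then give a sample of $m$ frequencies with the following property. For every function in (17), the sample mean differs from the expectation by at most
$$
Cye^{\Lambda/2}\sqrt{(\log T)/m}\le Cy .
$$

Fix this sample. By Section II, there is a control $u$ on $[0,T]$ with $\hat u(0)=\gamma$ whose transform vanishes at the sample and has a zero of order at least $n$ at $1$. Since $u$ is real, the same holds at the negative frequencies. We split the integral in (16) into three parts.

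- On $\pm\mathcal B$, identity (1) writes $\hat u(\pm\omega)a_y(\pm\omega)/\mu(\omega)$ as a superposition of the functions (17) with total weight $2+\Delta$. Its sample mean is zero, so this part is at most $Cy(2+\Delta)$.
- Within distance $r$ of $\pm1$, apply Lemma 4 to $e^{-iTz/2}\hat u(z)\sin z/(2+\Delta)$. This function has type at most $T/2+1$, and by (1) it is bounded by $1$ on $\mathbb R$. We get $|g\hat u|\le2(2+\Delta)$ there, and this part has the same bound.
- Elsewhere $|g|=1$, and (1) bounds the contribution by $2/y+\Delta$.

The total is at most $Cb$, with $C$ independent of $j\le b$. Let $v$ be a weak-* limit of $u(b\tau)$ in $L^\infty(0,\infty)$. By (15) and (16),
$$
\Bigl|\int_0^\infty v(\tau)e^{-j\tau}d\tau\Bigr|\le Ce^{-(1-2\varepsilon)j},\qquad j=1,2,\dots
$$
These integrals are the moments of the measure $v(-\log x)\,dx$ on $(0,1)$. Its Cauchy transform therefore extends analytically to $|z|>e^{-(1-2\varepsilon)}$. By Stieltjes inversion, $v=0$ on $(0,1-2\varepsilon)$.

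Hence $\int_0^{(1-2\varepsilon)b}(1-u)=(1-2\varepsilon+o(1))b$. The same argument applies to $u(T-t)$. Since $1-u\ge0$ and $T>2b$, we obtain $\Delta\ge(2-4\varepsilon-o(1))b$. Letting $\varepsilon\to0$ proves (ii).

*Lower bound in (i).* We begin with two elementary bounds, again with $T=\gamma+\Delta_N(\gamma)$. Some $\omega\in[1,1+2\pi]$ satisfies $e^{i\omega T}=-1$. Including it in $\Omega$ and using (1) gives
$$
\Delta_N(\gamma)\ge2/(1+2\pi).
$$
Also $T>N$. Otherwise there would be a control on $[0,N]$ covering the distance $\gamma$ whose transform has an $N$-fold zero at $1$. Lemma 4 with $\sigma=N/2$ would then give $\gamma\le Ne^{-0.45N}<1$.

Suppose that $\Delta_N(\gamma)/\Phi\to0$ along a sequence. The first bound forces $\Phi\to\infty$, and hence $N\to\infty$ and $N/\log(1+\gamma)\to\infty$. By (ii), $\gamma/N$ must stay bounded. Since $\Phi\le CN$, we have $\Delta_N(\gamma)=o(N)$. The second bound then gives $\gamma\ge N/2$ eventually.

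Choose integers $k\to\infty$ so slowly that $k\le N$ and $k^2\Delta_N(\gamma)=o(N)$. Concatenating $k$ transports gives
$$
\Delta_N(k\gamma)\le k\Delta_N(\gamma)=o(N/k).
$$
This contradicts (ii) at the distance $k\gamma$, and (i) follows.

*Upper bound in (iii).* Let $N/\log T\to0$. By Proposition 2, it suffices to prove (3) with $\theta=\pi+o(1)$. Now $K$ and $L$ are bounded, and we may assume that $L$ is constant. If $J(P)\ge0$, Lemma 2 and (4) give $|P(t)|\le Ce^{\alpha\sqrt{|t|}}$ on $\mathbb R$, with $\alpha\to0$. So $P$ has a local weak-* limit $v\in L^\infty(\mathbb R)$.

Let $\psi\in C_c^\infty(-1,1)$. For small $\delta>0$, the function $\hat\psi(t)\phi(\delta t)$ has spectrum in $(-1,1)$ and is therefore orthogonal to $P$. Its decay allows passage to the limit, so it is orthogonal to $v$. Letting $\delta\to0$ shows that the Fourier transform of $v$ vanishes on $(-1,1)$.

Next we show that $v'\le1$. Fix $\delta>0$ and integers $k,l\ge1$. One of the intervals $[T^{j/l},T^{(j+1)/l}]$, $0\le j<l$, contributes at most $3L/l$ to $E(0,T)$. Let $I$ be that interval, shortened by $\delta$ at its right end. The sum
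$$
f(t)=P(t+\delta)-P(t)+26L
$$
has at most $n=2N+1$ terms. By (2) and Lemma 2, it satisfies $0\le f\le26L+\delta+3L/l$ on $I$.

Apply Lemma 1 with $B=kn$. For bounded $t$ we have $\rho=O(T^{-1/l})$, while $n_B\le(e(k+1))^n=T^{o(1)}$. In the limit, for almost every $t$,
$$
v(t+\delta)-v(t)+26L\le(2e(k+1))^{1/(2k)}\,(26L+\delta+3L/l).
$$
Letting $k,l\to\infty$ gives $v(t+\delta)-v(t)\le\delta$.

Theorem 2, applied to mollifications of $v$, now gives $|v|\le\pi$. Averaging (2) over $t\in[0,\delta]$, with $t'=0$, proves (3) with $\theta=\pi+\delta+o(1)$. Here $\delta$ is arbitrary.

*Lower bound in (iii).* Let $N\to\infty$ and $T=\gamma+\Delta_N(\gamma)\to\infty$, and fix $0<\varepsilon<1$. Choose $\nu\in[1,1+2\pi/T]$ such that $\nu T=2\pi k-2\varepsilon$ for an integer $k$. Take $\Omega=\{\nu,2\nu,\dots,N\nu\}$, and let $\mathcal F\ge0$ be the Fejér kernel of degree $N$ and mean $1$. An admissible control satisfies
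$$
\gamma=\int_0^Tu(t)\mathcal F(\nu t+\varepsilon)dt\le\frac1\nu\left(2\pi k-\int_{-\varepsilon}^\varepsilon\mathcal F\right).
$$
Since $\int_{-\varepsilon}^\varepsilon\mathcal F\to2\pi$ and $\nu\to1$, we obtain $T-\gamma\ge2\pi-2\varepsilon-o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

The table illustrates Theorem 3 as $N\to\infty$. In every row, the bound from input shaping is $\pi N$.

| Distance $\gamma$ | Worst-case delay $\Delta_N(\gamma)$ |
|---|---|
| $N^a$, $0\le a\le1$ | of order $N$ |
| $N^a$, $1<a<2$ | $\sim4N^{2-a}$ |
| $N^a$, $a\ge2$ | $\sim(2/\pi)\log N$ |
| $\exp(N^a)$, $0<a<1$ | $\sim(2/\pi)(1-a)\log N$ |
| $\exp(N^a)$, $a>1$ | $\to2\pi$ |

By (i), the worst-case delay stays bounded if and only if $N/\log(1+\gamma)$ does.

The theorem also gives the cost of robustness for the single particle of [1]. Suppose that $\hat u$ must have an $N$-fold zero at the trap frequency $\omega_0$, as in [4]. If $\gamma/N\to\infty$ and $\gamma=o(N^2/\log N)$ as $N\to\infty$, the minimum time in physical units is
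$$
\frac dV+(1+o(1))\,\frac{4N^2V}{\omega_0^2\,d}.
$$
The upper bound follows from (ii) and the remark on repetitions in Section II. The lower bound follows from the proof of (ii) with $m=0$ and the band $\mathcal B$ omitted.

## IV. Conclusion

We have determined, up to absolute constants, the largest delay that $N$ harmonic modes can impose on a transport with bounded velocity, for every normalized distance $\gamma\ge1$. As $N\to\infty$, the leading constants are also determined, except in the ranges $\gamma=O(N)$ and $\log\gamma\asymp N$, where we obtain only the order of magnitude.

Three kinds of spectra produce the three sharp terms. A cluster at the lowest frequency gives $4N^2/\gamma$, random frequencies give the logarithm, and a harmonic series gives $2\pi$. The upper bounds are proved by duality and do not provide switching times in closed form. Explicit controls attaining them, and the leading constants in the two remaining ranges, are left open.

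## References

[1] D. Stefanatos and J.-S. Li, "Minimum-time quantum transport with bounded trap velocity," arXiv:1107.1691, 2011.

[2] E. Torrontegui, S. Ibáñez, X. Chen, A. Ruschhaupt, D. Guéry-Odelin, and J. G. Muga, "Fast atomic transport without vibrational heating," *Phys. Rev. A*, vol. 83, 013415, 2011.

[3] M. Palmero, R. Bowler, J. P. Gaebler, D. Leibfried, and J. G. Muga, "Fast transport of mixed-species ion chains within a Paul trap," arXiv:1406.7455, 2014.

[4] D. Guéry-Odelin and J. G. Muga, "Transport in a harmonic trap: Shortcuts to adiabaticity and robust protocols," arXiv:1410.4957, 2014.

[5] F. L. Chernousko, L. D. Akulenko, and B. N. Sokolov, *Control of Oscillations*. Moscow: Nauka, 1980 (in Russian).

[6] G. C. Hegerfeldt, "Time-optimal transport of a harmonic oscillator: Analytic solution," arXiv:2301.01112, 2023.

[7] M. Keppler, "Time-optimal control of one-mode flexible structures: Analytical solution and the cost of flexibility," arXiv:2608.11360, 2026.

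[8] O. R. Kayumov, "Time-optimal movement of a platform with oscillators," *Prikl. Mat. Mekh.*, vol. 85, no. 6, pp. 699–718, 2021 (in Russian).

[9] L. M. Berlin, A. A. Galyaev, and P. V. Lysenko, "Necessary extremum conditions and the Neustadt–Eaton method in the time-optimal control problem for a group of nonsynchronous oscillators," *Avtomat. i Telemekh.*, no. 6, pp. 97–114, 2024.

[10] A. Fedorov and A. Ovseevich, "Asymptotic control theory for a system of linear oscillators," arXiv:1308.6090, 2013.

[11] I. M. Anan'evskii and A. I. Ovseevich, "Controlled motion of a linear chain of oscillators," *Izv. RAN. Teor. Sist. Upr.*, no. 5, pp. 18–26, 2021 (in Russian).

[12] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, pp. 76–82, 1990.

[13] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

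[14] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. Providence, RI: Amer. Math. Soc., 1994.

[15] L. Hörmander, "A new proof and a generalization of an inequality of Bohr," *Math. Scand.*, vol. 2, pp. 33–45, 1954.

[16] P. Erdős and A. Rényi, "A probabilistic approach to problems of Diophantine approximation," *Illinois J. Math.*, vol. 1, pp. 303–315, 1957.

[17] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.
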